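\documentclass[a4paper,onecolumn,aps,prl]{revtex4}

\usepackage{amsmath,amssymb}
\newcommand{\eq}[1]{\begin{equation}#1\end{equation}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Full counting statistics at the light cone of interacting quantum chains}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Particles with nearest-neighbour hopping are released from a half-line into the vacuum. We treat spinless fermions with arbitrary short-range density interactions, as well as the Hubbard and Bose--Hubbard chains at any nonzero coupling, the latter with bounded second moments of the initial occupations. Integrability is not used. Allowing the initial state to depend on the observation time $t$, we determine all limit laws of the number of particles beyond a point in the $t^{1/3}$ window at the light cone. They are the same for all these models: their generating functions are exactly the mixtures of subproducts of the Fredholm determinant of the Airy kernel. Hence the largest probability with which the $n$th particle can pass a given point converges to the tail probability of the $n$th largest eigenvalue in the Gaussian unitary ensemble. For spinless fermions with finite-range interactions of small strength $g$, the step initial state attains this bound for $1\ll t\ll g^{-18/7}$.
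\end{abstract}

\maketitle

How fast a quantum gas can invade empty space is a basic question of nonequilibrium physics. On a lattice there is a maximal velocity \cite{LR72}, and light cones have been observed with cold atoms \cite{Cheneau12}. For particle transport, velocity bounds are known for very general density interactions, including the Bose--Hubbard model \cite{SHOE11,FLS22,FLSZ25}. These bounds do not determine what happens on the light cone itself. Only a few particles are found there, and the natural description is their full counting statistics (FCS).

The answer is known for free fermions released from a step. The edge of the front broadens as $t^{1/3}$ and develops a staircase \cite{ARRS99,HRS04}. Eisler and R\'acz \cite{ER13} showed that its FCS is that of the largest eigenvalues in the Gaussian unitary ensemble (GUE), so that the leading particle follows the Tracy--Widom law \cite{TW94}. They asked whether this structure survives interactions, in particular those that break integrability.

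Since the edge is dilute, one may expect it to be effectively free, an argument developed by St\'ephan \cite{Stephan19}. Related evidence exists for the expanding Bose--Hubbard gas \cite{Vidmar13}. Studies of the XXZ chain have shown, however, that fronts are more delicate \cite{CDV18,BK19,Stephan19,STW22}. The Tracy--Widom law was derived for an alternating domain wall in the folded XXZ model \cite{FS25}. The most complete results are due to Krajnik \cite{Krajnik26}. For the XXZ chain released from a Bernoulli reservoir of density $\nu$, he finds the Airy process thinned by the factor $\nu(1-\nu)$ at every anisotropy $\Delta\neq0$. For the step, the edge therefore empties, on the time scale $\Delta^{-6}$. These exact results rely on integrability and on special initial states. They also show that the edge statistics of a \emph{given} state is not universal.

Here we prove that the \emph{set of all possible} edge statistics is universal, in a large class of integrable and non-integrable chains. Interactions and initial conditions can only delete factors from the Fredholm determinant of Ref.~\cite{ER13}. The GUE statistics is thus the exact profile of the light cone, in the sense of an optimal propagation bound. We also show that the step state keeps its GUE edge under weak integrability breaking, beyond the kinetic time $g^{-2}$.

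We consider Hamiltonians
\eq{
\hat H=-\frac12\sum_{m,\sigma}\left(c^\dagger_{m\sigma}c_{m+1,\sigma}+c^\dagger_{m+1,\sigma}c_{m\sigma}\right)+V
}
of the following three types. The spin index is suppressed whenever possible.

(A) Spinless fermions, or equivalently hard-core bosons. The interaction is a real function $V(X)$ of the set $X$ of occupied sites, with $V(\emptyset)=0$ and
\eq{
|V(X\cup\{m\})-V(X)|\le q(\mathrm{dist}(m,X)),\qquad \lim_{r\to\infty}r^3q(r)=0 .
\label{eq:range}}
The function $q$ is nonincreasing and may be infinite at short distances. We set $q(\infty)=0$, so a lone particle feels no potential. The interaction may depend piecewise continuously on time. It is bounded at fixed particle number, but this bound never enters the estimates. This class contains all finite-range interactions of any strength, also random or driven ones, and pair potentials of order $r^{-\alpha}$ with $\alpha>4$.

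(B) Spin-$1/2$ fermions with $V=U\sum_m n_{m\uparrow}n_{m\downarrow}$ and fixed real $U\ne0$.

(C) Bosons with $V=\frac U2\sum_m n_m(n_m-1)$ and fixed real $U\neq0$.

An initial state, pure or mixed, is called \emph{admissible} if the sites $m>0$ are empty and the total particle number is bounded. The bound is arbitrary and all estimates are uniform in it. In case (C) we also require $\av{n_m^2}\le C_0$ for all $m$, with a fixed $C_0\ge1$. Since the dynamics and the observables conserve the particle number, we may assume that the state commutes with it.

Let $L=(t/2)^{1/3}$ and let $N_s(t)$ be the number of particles on the sites $m>t+sL$ at time $t$. The Airy kernel
\eq{
K(x,y)=\int_0^\infty\Ai(x+r)\Ai(y+r)\,\dd r
}
defines an orthogonal projection on $L^2(\R)$. Its restriction to $(s,\infty)$ is trace class, with eigenvalues $0<\zeta_j<1$. The probabilities $E(n,s)$ of finding $n$ scaled GUE eigenvalues in $(s,\infty)$ are generated by \cite{TW94}
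\eq{
\sum_nE(n,s)\,\ee^{i\lambda n}=\det\left[1+(\ee^{i\lambda}-1)K\right]_{(s,\infty)}=\prod_{j\ge1}\left[1+(\ee^{i\lambda}-1)\zeta_j\right].
\label{eq:det}}

\medskip
\emph{Theorem 1. Fix $s\in\R$ and a model of type (A), (B) or (C). Every sequence of times $t\to\infty$ and admissible initial states has a subsequence along which
\eq{
\av{\ee^{i\lambda N_s(t)}}\longrightarrow\mathbb E\prod_{j\in S}\left[1+(\ee^{i\lambda}-1)\zeta_j\right],\qquad\lambda\in\R,
\label{eq:main}}
for some random subset $S$ of the positive integers. In case (A), $V$ may vary along the sequence if $q$ is fixed. Conversely, for every random subset $S$ there are admissible initial states, depending on $t$, for which (\ref{eq:main}) holds as $t\to\infty$.}
\medskip

The limit (\ref{eq:main}) describes a sum over $j\in S$ of independent Bernoulli variables with means $\zeta_j$. This sum is largest when $S$ contains all $j$. Theorem 1 therefore gives, for every $n\geq1$,
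\eq{
\lim_{t\to\infty}\ \sup_{\text{admissible states}}\mathrm{Prob}\left(N_s(t)\ge n\right)=\sum_{k\ge n}E(k,s).
\label{eq:cone}}
For $n=1$ this is the tail of the Tracy--Widom distribution. The condition $U\ne0$ is essential. At $U=0$, two fermion species can produce the square of (\ref{eq:det}), and a moving Bose condensate can put of order $t^{1/3}$ particles into the window.

\medskip
\emph{Theorem 2. In case (A) let $V=\sum_YV_Y\prod_{m\in Y}n_m$, where the sets $Y$ have at least two sites and diameter at most a fixed $r_0$. The coefficients may depend on time and satisfy $|V_Y|\le g$. Initially, exactly the sites $-N<m\le0$ are filled, with $N\ge t$. If $t\to\infty$ and $g\,t^{7/18}\to0$, then $\av{\ee^{i\lambda N_s(t)}}$ converges to (\ref{eq:det}) for every $s$.}
\medskip

The proofs are carried out in a frame moving with the light cone. We multiply wave functions by $i^{-m}$ for each particle, and $c_m$ refers to this gauge from now on. A free particle then obeys $\dot f_m=-(f_{m+1}-f_{m-1})/2$. We write the running time as $\tau t$, with $0\le\tau\le1$, and assign to site $m$ the cell $((m-1-\tau t)/L,(m-\tau t)/L]$. A lattice wave function becomes a normalized function $\Psi$ of continuous positions $x_j$ which is constant on cells. It evolves by
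\eq{
\partial_\tau\Psi=-(\T_L+itV)\Psi,\qquad T_Lf(x)=L^3\left[f(x+\tfrac1L)-f(x-\tfrac1L)\right]-2L^2f'(x),
\label{eq:evol}}
where a bold letter denotes the sum over particles. The term $f'$ only generates the translation of the frame, and it will always act on smooth test objects. The operator $T_L$ is skew-adjoint and tends to $T=\partial^3/3$ on smooth functions. Also, $|T_Lf(x)|$ is bounded by the maximum of $|f'''|$ within distance $1/L$ of $x$. The kernel of $\ee^{-T}$ is $\Ai(x-y)$, so that
\eq{
K_\tau:=\ee^{-\tau T}\,1_{x<0}\,\ee^{\tau T}\quad\text{has the kernel}\quad\tau^{-1/3}K(\tau^{-1/3}x,\tau^{-1/3}y).
}

With $\nabla f(x)=L[f(x+1/L)-f(x)]$, a direct calculation gives, for a real weight $w$,
\eq{
\av{f,[T_L,w]f}=\int(T_Lw)|f|^2\,\dd x-\int(\nabla w)|\nabla f|^2\,\dd x .
\label{eq:kato}}
This is a lattice form of Kato's smoothing identity \cite{Kato83}. Let $D_m=\sum_\sigma(c_{m+1,\sigma}-c_{m\sigma})^\dagger(c_{m+1,\sigma}-c_{m\sigma})$, and let $P_m$ project on the states with at least two particles on the sites $m,m+1$. On the cell of site $m$ we define the densities
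\eq{
\rho=L\av{n_m},\qquad e=L^3\av{D_m},\qquad p=L^3\av{P_m}.
}
As in the velocity bounds \cite{SHOE11,FLS22}, the interaction commutes with functions of the positions and drops out of their equations of motion. Thus
\eq{
\frac{\dd}{\dd\tau}\int w\rho=\int(\partial_\tau w+T_Lw)\rho-\int(\nabla w)\,e .
\label{eq:flux}}
We can also apply (\ref{eq:kato}) in each coordinate to the increasing function $(\sum_j\ee^{x_j})^2$. Its mean grows at a bounded exponential rate and is initially $O(L^2)$. The number $N_{(-a,\infty)}$ of particles in $(-a,\infty)$ therefore satisfies
\eq{
\av{N_{(-a,\infty)}^2}\le C_aL^2 .
\label{eq:rough}}
Here and below, constants do not depend on $L\ge1$ or on the admissible state.

The first step is to improve (\ref{eq:rough}) and show that the edge holds only $O(1)$ particles. We begin by proving that contacts between particles are controlled by $e$. There are operators $B_m=P_mB_mP_m$ with $\|B_m\|\le C$ such that
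\eq{
\av{P_m}\le C\av{D_{m-1}+D_m+D_{m+1}}+\frac1t\frac{\dd}{\dd\tau}\av{B_m}.
\label{eq:contact}}
In case (A) one has $P_m\le D_m/2$ and takes $B_m=0$.

In cases (B) and (C), introduce the modes $a_\pm=(c_m\pm c_{m+1})/\sqrt2$, so that $D_m/2$ counts the particles in $a_-$. Among the states of the two sites with $n\ge2$ particles, the kernel of $D_m$ is spanned by one unit vector $\Omega_n$. In case (B) it exists only for $n=2$. Let $\tilde V$ be the interaction on the two sites minus its mean in $\Omega_n$, and put $\Theta_n=\tilde V\Omega_n$. In case (B), $\|\Theta_2\|=|U|/2$. In case (C), $\tilde V=\frac U4[(a_+^\dagger a_-+a_-^\dagger a_+)^2-n]$, which gives $\|\Theta_n\|=\frac{|U|}4\sqrt{2n(n-1)}$ and $\|\tilde V\Theta_n\|\le Cn\|\Theta_n\|$. Define
\eq{
B_m=i\sum_n\frac{|\Omega_n\rangle\langle\Theta_n|-|\Theta_n\rangle\langle\Omega_n|}{\|\Theta_n\|^2}.
}
The operator $i[V,B_m]$ is bounded, conserves $n$, vanishes for $n\le1$, and has mean $2$ in each $\Omega_n$. Hence $\av{i[V,B_m]}\ge2\av{P_m}-C\av{P_m}^{1/2}\av{D_m}^{1/2}$. The commutator of the hopping term with $B_m$ equals
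\eq{
\sum_{l=m,m+1}\left([c_l^\dagger,B_m]\,\tilde c_l+\tilde c_l^\dagger\,[c_l,B_m]\right),\qquad\tilde c_l=\frac{c_{l+1}-c_{l-1}}{2i}.
}
Since $B_m$ has norm $O(1/n)$ on $n$ particles, $[c_l,B_m]$ is bounded, and it equals $[c_l,B_m]P_m$. The mean of the hopping commutator is thus at most $C\av{P_m}^{1/2}\av{D_{m-1}+D_m+D_{m+1}}^{1/2}$ in modulus. Adding the two estimates proves (\ref{eq:contact}).

Next we need a local exclusion principle in the spirit of Refs.~\cite{DL67,LS13}. For an interval $I$ made of $\ell$ cells,
\eq{
\int_I\rho\le2+2|I|^2\int_I(e+p)+\frac{\av{N_I^2}}{\ell^2}.
\label{eq:excl}}
The last term is needed only for bosons, and the middle one can be dropped if $\ell=1$. For fermions, the constant orbital on $I$ holds at most two particles, and the Poincar\'e inequality controls the others.

For bosons, let $u$ be a normalized lattice wave function of $n$ particles in $I$. Let $z$ be the probability that some site is multiply occupied, and let $\delta_j$ be the lattice difference in the $j$th coordinate, within $I$. The cases $n\le1$ and $n>\ell^2$ are covered by the first and last terms of (\ref{eq:excl}). If $\ell<n\le\ell^2$, then $z=1$ and $n\le\ell^2z$. If $2\le n\le\ell$, we move particle $j$ step by step onto another particle and obtain $1\le2\ell z+2\ell^2\|\delta_ju\|^2$. Summing over $j$ gives $n\le2\ell^2(z+\sum_j\|\delta_ju\|^2)$. Averaging over the reduced state on $I$ yields (\ref{eq:excl}).

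Now let $w$ be the convex function which vanishes for $y\le0$ and has $w''(y)=y^4(1-y)^4$ on $[0,1]$ and $w''=0$ elsewhere. Then $\nabla w\ge w'$. For $y>0$, $w'(y)$ is comparable to $\min(y,1)^5$ and $|w'''(y)|\le Cy^3$. We use this weight with the argument $y=x+M\tau$, where $M\ge0$, and claim that
\eq{
\int w\rho\,\dd x+\int_0^\tau\!\dd\tau'\!\int w'(e+p)\,\dd x\le
\begin{cases}C\tau(1+M)^{3/2}(1+M\tau)&\text{in case (A),}\\ C_M\tau+o(1)&\text{in cases (B), (C).}\end{cases}
\label{eq:apriori}}
Here $o(1)$ refers to $L\to\infty$ at fixed $M$, uniformly in $\tau$.

To prove it, multiply (\ref{eq:contact}) by $L^3\int_{\rm cell}w'$, sum over $m$ and integrate by parts in time. The motion of the cells produces a term bounded by $CL^{-1}\iint w''p$. For $y\ge C'/L$ with $C'$ large, this term is absorbed by the left-hand side, and $w'$ is comparable on neighbouring cells. The remaining $O(1)$ cells contribute $O(L^{-2})$ by (\ref{eq:rough}). The boundary term vanishes at time zero, and at time $\tau$ it is at most $CL^{-1}\int w'(y+2/L)\rho$. Using $w'(y+2/L)\le C(L^{1/2}w(y)+L^{-5/2})$ and (\ref{eq:rough}), we find
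\eq{
\int_0^\tau\!\!\int w'p\le C\int_0^\tau\!\!\int w'e+o(1)\left(1+\int w\rho\right).
\label{eq:pe}}
In case (A) there is no error term.

It remains to bound the source $\int\Phi\rho$ in (\ref{eq:flux}), where $\Phi=Mw'+|T_Lw|$. Cover $-1/L\le y\le M\tau+2$ by consecutive blocks of cells. A block starting at $y$ gets $\max\{1,\lfloor\delta L\min(y,(1+M)^{-1/2})\rfloor\}$ cells, where $\delta>0$ is small. Every block $I$ with more than one cell satisfies $|I|^2\sup_I\Phi\le C\delta^2\inf_Iw'$. By (\ref{eq:excl}), the blocks contribute at most
\eq{
C\delta^2\int w'(e+p)+\sum_I\left(2+C_M|I|^{-2}\right)\sup_I\Phi ,
}
where $C_M$ comes from (\ref{eq:rough}) and is absent for fermions. For a fixed small $\delta$, the time integral of the first term is absorbed by the last term of (\ref{eq:flux}), thanks to (\ref{eq:pe}).

In the sum, the $O(1)$ blocks with $y<1/L$ have $\Phi\le C(ML^{-5}+L^{-3})$. The following ones, up to $y=(1+M)^{-1/2}$, have $|I|\ge\delta y/2$ and $\Phi\le Cy^3$, so they give a bounded geometric sum. There are $O((1+M)^{1/2}(1+M\tau))$ further blocks, on which $\Phi\le C(1+M)$. Finally, the uncovered region $x>2$ contributes at most $CM\int_2^\infty\rho$. This proves (\ref{eq:apriori}) first for $M=0$. That case gives $\int_2^\infty\rho\le C$, and (\ref{eq:apriori}) follows for all $M$.

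The second step is to construct a limit state. Fix a sequence as in Theorem 1, and let $\varrho_L(\tau)$ be the reduced density matrix of the particles in $\Lambda=(-a,\infty)$. Taking $M$ large in (\ref{eq:apriori}) shows that $\int_\Lambda(1+|x|)\rho$ is bounded for $\tau\ge\tau_1>0$, and so is $\int_{\tau_1}^1\int_\Lambda(e+p)$.

Tile $(-a,1/\eps)$ by finitely many intervals of length at most $\eps$, and consider the orbitals which are constant on each tile and vanish elsewhere. By the Poincar\'e inequality, the mean number of particles in $\Lambda$ outside these orbitals is $O(\eps)$ on time average, for large $L$. The mean number of all particles in $\Lambda$ is bounded. Hence the time-averaged states are concentrated, up to arbitrarily small errors, on finite-dimensional subspaces. By weak-$*$ compactness and a diagonal argument in $a$, there are a subsequence and consistent density matrices $\varrho(\tau)$, defined for almost all $\tau$, with
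\eq{
\int\eta(\tau)\Tr\varrho_L(\tau)O\,\dd\tau\longrightarrow\av O_\eta:=\int\eta(\tau)\Tr\varrho(\tau)O\,\dd\tau
}
for all bounded functions $\eta$ and all bounded observables $O$ in any $\Lambda$.

A Dirichlet form with a nonnegative weight can only drop in this limit. Indeed, by Bessel's inequality it is a supremum of finite sums of squared overlaps with smooth test functions, and the difference quotients can be moved onto these functions.

In cases (B) and (C) we turn the state into one of spinless fermions, by the mapping known from impenetrable gases \cite{Girardeau60,OS90}. We restrict a wave function to $x_1>\dots>x_n$, extend it antisymmetrically in the positions, and trace out the ordered sequence of spins. This preserves the law of the positions and commutes with restriction to half-lines.

The mapped limit state still has finite Dirichlet energy. To see this, remove on the lattice all configurations with a multiply occupied site in $\Lambda$. Their probability is at most $CL^{-2}\int p$, which vanishes on time average. The map does not change the modulus of a difference between two retained configurations. If a retained configuration $X$ is adjacent to a removed one $X'$, then $|u(X)|^2\le2|u(X')|^2+2|u(X)-u(X')|^2$, and each $X'$ has at most four retained neighbours. The new lattice energy is thus at most $C\int(e+p)$, taken over a slightly larger half-line.

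From now on $\varrho$ is the spinless state. For $0\le\eta\in C_c^\infty(0,1)$ we have shown that
\eq{
\int\eta\varrho\,\dd\tau=\sum_i|u_i\rangle\langle u_i|,\qquad\sum_i\Big[(1+n_i)\|u_i\|^2+\sum_j\|\partial_ju_i\|^2\Big]<\infty ,
\label{eq:H1}}
with antisymmetric $u_i$ in the Sobolev space $H^1(\Lambda^{n_i})$.

The third and main step is to show that the one-particle density matrix of $\varrho(\tau)$ evolves freely. Diluteness alone does not imply this. The part of $e$ that may be lost in the limit describes slow particles. They are rarely present, but they sweep through the moving frame so quickly that they could scatter every particle in the edge. We exclude this by a positivity argument.

Write $\Gamma(\theta)=\prod_j\theta(x_j)$. Fix $b\in\R$ and a smooth nonincreasing function $\theta$ which equals one far to the left and vanishes on a neighbourhood of $[b,\infty)$. Choose $\Lambda$ to contain the support of $\theta'$. Let $F\in C_c^\infty((b,\infty)^k)$, $k\ge0$, be antisymmetric and vanish near all diagonals $x_i=x_j$. Splitting the particles into those to the left and to the right of $b$, we define
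\eq{
O=\Gamma(\theta)\otimes|F\rangle\langle F| .
\label{eq:test}}
Because $F$ vanishes near the diagonals, $O$ corresponds in the original model to a finite sum, over spin sequences, of operators of the same form with smooth $F$.

The operator $O$ moves only $k$ particles, each at least $cL$ sites away from all others. It therefore commutes with $V$ in cases (B) and (C). In case (A), (\ref{eq:range}) gives $t\|[V,O]\|\le CL^3q(cL)\to0$. By (\ref{eq:evol}) and (\ref{eq:kato}),
\eq{
\begin{split}
\frac{\dd}{\dd\tau}\av O&=2\re\big\langle\Gamma(\theta)\otimes|\T_LF\rangle\langle F|\big\rangle+\big\langle[\T_L,\Gamma(\theta)]\otimes|F\rangle\langle F|\big\rangle+o(1),\\
[\T_L,\Gamma(\theta)]&=\sum_j\big(T_{L,j}\Gamma(\theta)\big)+\sum_j\nabla_j^\dagger\big(-\nabla_j\Gamma(\theta)\big)\nabla_j .
\end{split}
\label{eq:dO}}
The last sum is nonnegative because $\theta$ decreases, so it can only drop in the limit.

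The other terms converge. For the unbounded one, note that $\sum_j(T_{L,j}\Gamma(\theta))$ differs from $\frac13\sum_j\partial_j^3\Gamma(\theta)$ by at most $o(1)N_\Lambda$. The latter function is bounded by $\delta N_\Lambda+C_\delta$ for every $\delta>0$, since $\theta$ stays away from one where $|\theta'''|\ge\delta$. The bound on $\av{N_\Lambda}$ is therefore sufficient. For $0\le\eta\in C_c^\infty(0,1)$ we obtain
\eq{
-\av{F,\sigma_{\eta'}F}\ge2\re\av{\T F,\sigma_\eta F}+\av{F,J_\eta F}.
\label{eq:ineq}}
Here $\av{F,\sigma_\eta F}=\av O_\eta$, and $J_\eta$ is defined in the same way with $\Gamma(\theta)$ replaced by the quadratic form $[\T,\Gamma(\theta)]$. By (\ref{eq:H1}) these operators are trace class, and $\sigma_\eta=\sum_i|v_i\rangle\langle v_i|$ with $\sum_i\|v_i\|^2_{H^1}<\infty$.

The restriction near the diagonals can now be removed. Suppose that $F\in C_c^\infty$ vanishes on $x_1=x_2$. Let $\chi_\eps=\chi((x_1-x_2)/\eps)$, where $\chi\in C_c^\infty$ equals one near zero. We use
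\eq{
3\T=(\partial_1^2-\partial_1\partial_2+\partial_2^2)(\partial_1+\partial_2)+\sum_{j>2}\partial_j^3 .
\label{eq:factor}}
The operator $\partial_1+\partial_2$ commutes with $\chi_\eps$, and $(\partial_1+\partial_2)F$ again vanishes on the diagonal. Hence $(\partial_1+\partial_2)(\chi_\eps F)$ has $H^1$ norm $O(\eps^{1/2})$. It follows that $\chi_\eps F\to0$ in $L^2$ and $\T(\chi_\eps F)\to0$ in $H^{-1}$.

We replace $F$ by $(1-\chi_\eps)F$, treat the other diagonals one after another, and antisymmetrize. Since $\sigma_\eta$ maps $L^2$ boundedly into $H^1$, (\ref{eq:ineq}) extends to all antisymmetric $F\in C_c^\infty((b,\infty)^k)$. By density it extends to all antisymmetric $F\in H^3$ supported in some $[b+\delta,\infty)^k$ with $\delta>0$.

Next fix a normalized $f\in C_c^\infty(s_0,\infty)$, for some $s_0$, and take $\Lambda\supset[s_0-3,\infty)$. Let $n(f)=c^\dagger(f)c(f)$ be the occupation of this orbital, and let $A$ be either $n(f)$ or $1-n(f)$. Then $A$ is a projection and $\dot A=[\T,A]=\pm(c^\dagger(Tf)c(f)+\mathrm{h.c.})$ is bounded.

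By a \emph{weight} we mean a real function $W$ of the configuration, smooth and symmetric at each particle number, with two properties. First, $\partial_jW=0$ unless $x_j\in[s_0-2,s_0]$. Second, the supremum $\|W\|_3$ of $|\partial_j^rW|$ over configurations, $j$ and $0\le r\le3$ is finite. A weight commutes with $A$, and the quadratic form of $[\T,WA]$ is
\eq{
Q_W(u)=\av{u,W\dot Au}+\sum_j\left[\tfrac13\av{u,(\partial_j^3W)Au}-\av{\partial_ju,(\partial_jW)A\,\partial_ju}\right].
}
In the $j$th term of the sum, $A$ acts only on the other particles. Thus $|Q_W(u_i)|$ is at most $C\|W\|_3$ times the bracket in (\ref{eq:H1}). We call $W$ \emph{good} if
\eq{
-\av{WA}_{\eta'}\ge\sum_iQ_W(u_i)\qquad\text{for all }0\le\eta\in C_c^\infty(0,1).
\label{eq:good}}
Sums of good weights are good, and so are their limits in the norm $\|\cdot\|_3$.

We claim that a weight $W=\Gamma(\theta)\otimes G^2$ is good if $b<s_0$ and $G$ is real, symmetric, smooth with bounded derivatives, and zero unless all its arguments exceed $b+\delta$. It suffices to fix the number $k$ of particles to the right of $b$. Let $\Pi=\exp(\eps\sum_j\partial_j^2)$ on $\R^k$. We sum (\ref{eq:ineq}) over $F=G\Pi A\psi_l$, where the $\psi_l$ form an orthonormal basis of antisymmetric functions. The operators $|F\rangle\langle F|$ add up to $G\Pi A\Pi G$, which tends strongly to $G^2A$ as $\eps\to0$. This handles the terms with $\sigma_{\eta'}$ and $J_\eta$.

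To the remaining term, each $v=v_i$ contributes
\eq{
-2\re\av{A\Pi Gv,\Pi G\T v}=\av{\Pi Gv,\dot A\,\Pi Gv}+2\re\av{A\Pi Gv,\Pi[\T,G]v}.
}
The commutator $[\T,G]$ has order two, so it maps $H^1$ to $H^{-1}$. The operator $A$ is bounded on $H^1$, and $\Pi$ is a contraction tending strongly to one on $H^{\pm1}$. We may therefore let $\eps\to0$ under the sum over $i$. The limit is the form of $[\T,G^2A]$ evaluated on $v$, because the two agree for smooth $v$ and are continuous in $H^1$. This proves the claim.

The key observation is that these weights almost form a partition of unity, because a finite number of particles must leave some interval empty. Take disjoint closed intervals $I_1,\dots,I_J\subset(s_0-1,s_0)$ of length $1/(2J)$, ordered from right to left. Let $g_l$ be rescaled copies of one smooth function, such that $g_l$ equals one outside $I_l$, vanishes near the midpoint $b_l$, and is monotone on both sides of it. With $Z_l=\Gamma(g_l^2)$ we have
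\eq{
1=\sum_{l=1}^JW_l+W_*,\qquad W_l=Z_l\prod_{i<l}(1-Z_i),\qquad W_*=\prod_{i=1}^J(1-Z_i).
\label{eq:part}}
The weight $W_l$ selects $I_l$ as the first empty interval. The remainder $W_*$ vanishes unless all $J$ intervals are occupied.

Let $\mu$ be smooth and nonincreasing, equal to $1$ for $x\le s_0-2$ and to $1-\eps$ for $x\ge s_0-1$, with derivatives $O(\eps)$. Then $\Gamma(\mu)W_l$ factorizes at $b=b_l$, and its left factor is $\Gamma(\theta)$ with $\theta=\mu g_l^2$ nonincreasing on $x<b_l$. If we add a small positive constant to $\prod_{i<l}(1-Z_i)$, the right factor has a smooth square root $G$. Letting this constant tend to zero shows that $\Gamma(\mu)W_l$ is good.

Each particle lies in at most one interval $I_l$, so
\eq{
\|\Gamma(\mu)W_*\|_3\le CJ^3(1-\eps)^J\longrightarrow0\qquad(J\to\infty).
}
Hence $\Gamma(\mu)$ is good. Letting $\eps\to0$, dominated convergence shows that $W=1$ is good.

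This holds both for $A=n(f)$ and for $A=1-n(f)$. The two inequalities (\ref{eq:good}) are opposite, so they are equalities. The one-particle density matrix $0\le\gamma_\tau\le1$ of the limit state thus satisfies $\partial_\tau\av{f,\gamma_\tau f}=2\re\av{Tf,\gamma_\tau f}$ in the sense of distributions. This holds for all $f\in C_c^\infty(\R)$, and by density for $f\in H^3$. Therefore $\gamma_\tau=\ee^{-\tau T}\gamma_0\,\ee^{\tau T}$ for almost all $\tau$, with some $0\le\gamma_0\le1$.

If $f$ is supported in $[\delta,\infty)$ with $\delta>0$, then (\ref{eq:apriori}) with $M=0$ gives $\av{f,\gamma_\tau f}\le C_\delta\tau$. Hence $\gamma_0\le1_{x<0}$, and we arrive at
\eq{
\gamma_\tau\le K_\tau .
\label{eq:gamma}}

The fourth step is to pass from time averages to the final time $\tau=1$. Average $\varrho(\tau)$ over $1-\delta<\tau<1$. The restriction of $K_\tau$ to $\Lambda$ is continuous in trace norm near $\tau=1$, so (\ref{eq:gamma}) makes these averages precompact in trace norm. Let $\av\cdot_*$ be a limit point as $\delta\to0$, taken on all half-lines. Its one-particle density matrix is at most $K$.

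Dropping the nonnegative term in (\ref{eq:dO}) gives $\dd\av O/\dd\tau\ge-C$ for $\tau\ge1/2$. Consequently,
\eq{
\liminf_{L\to\infty}\av O_{\tau=1}\ge\av O_*
}
for the observables (\ref{eq:test}). By norm approximation this extends to all $F\in L^2$. By summation it extends to $\Gamma(\theta)\otimes X$ for any bounded, number-conserving $X\ge0$.

Now let $0\le X\le1$ be a number-conserving observable in $(s_0,\infty)$. Each $W_lX$ has the form just considered, so (\ref{eq:part}) gives $\liminf\av X_{\tau=1}\ge\av X_*-\av{W_*}_*$. The last term vanishes as $J\to\infty$. Applying the same bound to $1-X$, we conclude that
\eq{
\av X_{\tau=1}\longrightarrow\av X_* .
\label{eq:final}}
Since $N_{(s,\infty)}\le N_s(t)\le N_{(s-1/L,\infty)}$, the law of $N_s(t)$ converges to the law of $N_{(s,\infty)}$ in the state $\av\cdot_*$.

We can now evaluate the FCS. As $\|c(f)\|=\|f\|$, the state $\av\cdot_*$ extends to polynomials in fermion operators with arbitrary orbitals in $L^2(\R)$. Let $\phi_j$ be the orthonormal eigenfunctions on $(s,\infty)$ belonging to $\zeta_j$, and write
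\eq{
\phi_j=\sqrt{\zeta_j}\,\phi_j^++\sqrt{1-\zeta_j}\,\phi_j^-,\qquad K\phi_j^+=\phi_j^+,\quad K\phi_j^-=0 .
}
The functions $\phi_j^\pm$ are orthonormal, and every $\phi_j^-$ is empty by (\ref{eq:gamma}). The compression of $n(\phi_j)$ to the states with $\phi_j^-$ empty is $\zeta_jn(\phi_j^+)$. Hence
\eq{
\Big\langle\prod_{j\le j_0}\ee^{i\lambda n(\phi_j)}\Big\rangle_*=\Big\langle\prod_{j\le j_0}\left[1+(\ee^{i\lambda}-1)\zeta_j\,n(\phi_j^+)\right]\Big\rangle_* .
\label{eq:fcs}}
The $n(\phi_j^+)$ are commuting projections, and their joint law defines a random set $S=\{j:n(\phi_j^+)=1\}$. Since $N_{(s,\infty)}=\sum_jn(\phi_j)$, the limit $j_0\to\infty$ gives (\ref{eq:main}).

For the converse, first let $S$ be a fixed set of $k$ elements. Let $F_1$ be the Slater determinant of the $\phi_j^+$ with $j\in S$. Then $F_0=\ee^{\T}F_1$ is supported in $(-\infty,0)^k$. Choose $k$-particle lattice states on $m\le0$, without multiple occupancy, whose spinless versions converge to $F_0$ in $L^2$. They are admissible. In case (B) we take all spins up, which reduces the problem to case (A) with $V=0$.

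Equation (\ref{eq:flux}) with $w=\tanh x$ gives $\int_0^1\int w'e\le Ck$, and (\ref{eq:contact}) gives the same bound for $p$. Along a subsequence, the spinless wave functions therefore have a weak limit $\Psi\in L^2((0,1);H^1_{\rm loc})$ with $\|\Psi(\tau)\|\le1$. Their final values have a weak limit $\Psi_1$. For smooth, compactly supported, antisymmetric $F(\tau)$ vanishing near the diagonals, the interaction term vanishes in the limit and
\eq{
\av{F(1),\Psi_1}-\av{F(0),F_0}=\int_0^1\av{(\partial_\tau+\T)F,\Psi}\,\dd\tau .
}
The argument based on (\ref{eq:factor}) removes the restriction near the diagonals. A cutoff at infinity then allows $F(\tau)=\ee^{-\tau\T}F(0)$ with any antisymmetric Schwartz function $F(0)$. Thus $\Psi_1=F_1$. This vector has norm one, so the convergence is strong, and it holds without passing to a subsequence.

By the calculation in (\ref{eq:fcs}), the FCS of $F_1$ is the product over $S$. For a random $S$, we mix these states according to the law of $S\cap\{1,\dots,j_0\}$. The truncation changes the generating function by at most $2\sum_{j>j_0}\zeta_j$. Letting $j_0$ grow slowly enough with $t$ completes the proof of Theorem 1.

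As an application we return to the step state and prove Theorem 2. It suffices to show that every orbital in the range of $K$ is filled in the limit. Take a normalized $f\in C_c^\infty(-\infty,0)$, and let $f_m=L^{1/2}\int_{\text{cell }m}\ee^{-\tau T_L}f$. This orbital solves the free lattice equation and has norm at most one. All derivatives of the symbol $2iL^3[\sin(k/L)-k/L]$ of $T_L$ are polynomially bounded, uniformly in $L$. Hence, for $x$ in the cell of $m$,
\eq{
|f_m|+L|f_{m+1}-f_m|\le CL^{-1/2}\omega(x),\qquad\omega(x)=(1+|x|)^{-4}.
\label{eq:fm}}
Put $c_f^\dagger=\sum_mf_mc_m^\dagger$. The hole probability $h(\tau)=\|c_f^\dagger\Psi\|^2$ vanishes at $\tau=0$ for large $t$. With $R=[V,c_f^\dagger]$, the Schr\"odinger equation gives
\eq{
\big|\partial_\tau\sqrt h\big|\le t\|R\Psi\|,\qquad|\partial_\tau h|\le2t\,|\av{c_f^\dagger\Psi,R\Psi}| .
}

Let $c_Y=\prod_{m\in Y}c_m$ and $d_Y=c_Yc_f^\dagger-(-1)^{|Y|}c_f^\dagger c_Y$. Then $R=\sum_YV_YR_Y$ with $R_Y=c_Y^\dagger d_Y$. Pick two sites $m,m'\in Y$ and set
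\eq{
\alpha_Y=\|(c_{m'}-c_m)\Psi\|,\qquad\beta_Y=\alpha_Y\max_{l\in Y}|f_l|+|f_{m'}-f_m|\,\|c_m\Psi\| .
}
Inside $c_Y$ we may replace $c_{m'}$ by $c_{m'}-c_m$. This gives $\|c_Y\Psi\|\le\alpha_Y$ and $\|d_Y\Psi\|\le C\beta_Y$. Since also $\|d_Y\|\le C\max_Y|f_l|$, we get $\|R_Y\Psi\|+\|R_Y^\dagger\Psi\|\le C\beta_Y$.

The operator $R_Y$ is odd and supported on $Y$, so only overlapping sets contribute to $R^\dagger R+RR^\dagger$. Consequently,
\eq{
\|R\Psi\|^2\le Cg^2\sum_Y\beta_Y^2,\qquad|\av{c_f^\dagger\Psi,R\Psi}|\le g\sum_Y\|c_Yc_f^\dagger\Psi\|\,\|d_Y\Psi\|\le Cg\sum_Y(\alpha_Y+\beta_Y)\beta_Y .
}
Let $\mathcal E(\tau)=\int\omega(e+\rho)\,\dd x$. By (\ref{eq:fm}), $\sum\beta_Y^2\le CL^{-3}\mathcal E$ and $\sum(\alpha_Y+\beta_Y)\beta_Y\le CL^{-5/2}\mathcal E$. Thus
\eq{
\big|\partial_\tau\sqrt h\big|\le CgL^{3/2}\mathcal E^{1/2},\qquad|\partial_\tau h|\le CgL^{1/2}\mathcal E .
\label{eq:h}}

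Now use (\ref{eq:apriori}) with $M=(a+1)/\tau$. It bounds the integral of $e+\rho$ over $x>-a$ and over the times $[\tau,\min(2\tau,1)]$ by $C(1+a)^{5/2}\tau^{-1/2}$. Summing over dyadic $a$, the integral of $\mathcal E$ over these times is at most $C\tau^{-1/2}$. We apply the first bound in (\ref{eq:h}) before a time $\tau_0$ and the second one after it. Summation over dyadic time intervals gives
\eq{
h(1)\le C\big(gL^{3/2}\tau_0^{1/4}\big)^2+CgL^{1/2}\tau_0^{-1/2}.
}
For $\tau_0=L^{-4/3}$ both terms vanish when $gL^{7/6}\to0$, which is the hypothesis of Theorem 2.

At $\tau=1$ the lattice orbital converges in $L^2$ to $\ee^{-T}f$, and such functions span a dense subspace of the range of $K$. By (\ref{eq:final}) and norm continuity, $\av{n(\phi_j^+)}_*=1$ for all $j$, along every subsequence. So $S$ contains all integers $j\geq1$, and Theorem 2 follows.

We have found that the random matrix edge of Ref.~\cite{ER13} is a property of all the chains (A)--(C), whether integrable or not. The dense part of the gas decides which Airy modes are occupied, but it cannot change these modes or add new ones. The XXZ results of Ref.~\cite{Krajnik26} fit into (\ref{eq:main}). There each index belongs to $S$ independently with probability $\nu(1-\nu)$, and $S$ is empty for the step. In the Hubbard models any nonzero coupling, attractive or repulsive, leaves a single species of fermions in the counting statistics at the edge.

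It would be important to determine $S$ for a given state in a non-integrable chain at fixed coupling. Theorem 1 does not do this, and the states used to attain (\ref{eq:cone}) depend on the observation time. We also do not claim that the exponent $18/7$ in Theorem 2 is optimal. For the XXZ chain the corresponding exponent is $6$ \cite{Krajnik26}.

Finally, the proof uses that the interaction is diagonal in the positions and negligible for isolated particles. External potentials and correlated hopping are therefore not covered, and neither are hydrodynamic edges that lag behind the light cone \cite{CDV18}. One may ask whether the empty-interval decomposition (\ref{eq:part}) can be adapted to such slower fronts.

\end{document}
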